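# Generic stability of switched descriptor systems: an exact test and a sharp index threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear switched descriptor systems in which each switch is allowed on a given subspace and produces a given linear jump. We determine exactly when such a system is exponentially stable for almost every choice of stable dynamics on its consistency spaces. Apart from an explicit exception for cycles confined to lines, the test uses only dimensions and ranks. We then consider switching, with continuous state, between a standard system and an index-$k$ system that differ by an observable rank-one term. If $k\ge3$, stability of the two modes implies stability of the switched system on an open set of pairs of full measure. If $k\le2$, this fails whenever the descriptor mode has at least two finite eigenvalues.

## I. Introduction

Circuits with ideal switches, and mechanisms whose parts lock together, obey algebraic constraints that change with time. They are modelled by switched descriptor systems. In such models a switch is often possible only from certain states, for instance those consistent with the next mode.

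Sufficient conditions for stability have been obtained from Lyapunov functions, dwell times and commutativity [1]–[3], and there is a converse Lyapunov theorem for arbitrary switching [4]. Sajja, Corless, Zeheb and Shorten [5], building on [6], treat restricted switching. They give eigenvalue tests for two modes that differ by a rank-one term and whose indices differ by one. They leave larger differences of index open.

We ask when a test on the dynamics is needed at all, and obtain two answers.

1. Fix any consistency spaces, switching subspaces and linear jump maps, and let the dynamics of the modes vary independently. Theorem 2 gives a necessary and sufficient condition for almost every choice of stable modes to produce a stable switched system.
2. Rank-one pairs are too special for Theorem 2 to apply. Theorem 3 treats observable rank-one pairs of indices $0$ and $k$ with continuous state. When the descriptor mode has at least two finite eigenvalues, almost every pair of stable modes gives a stable system if and only if $k\ge3$.

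Both results rest on a dimension count: each dwell time supplies one unknown, and each switching subspace imposes some equations. The usual transversality argument does not justify this count, because a solution reuses the same finitely many parameters arbitrarily often. We justify it using Ax's transcendence theorem [7] and a valuation. Ax's theorem was applied to generic exponents by Bays, Kirby and Wilkie [8], and Gallinaro [9] used tropical geometry to solve exponential-sum equations.

The viewpoint is that of structural controllability [10]. Genericity results are known for controllability of descriptor systems [11] and for feedback stabilisation of switched systems [12]. We know of none for the present problem.

## II. Preliminary Results

Consider $E\dot x=Ax$ with $A$ nonsingular. Its *index* is the least $k$ for which $(A^{-1}E)^k$ and $(A^{-1}E)^{k+1}$ have the same image. This image is the *consistency space* $\mathcal C$. The system is equivalent to
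$$\dot x=Fx,\qquad x\in\mathcal C,$$
where $F$ is the inverse of $A^{-1}E$ on $\mathcal C$ [5]. It is *stable* if $F$ is Hurwitz. Since $F$ is the finite block of the Weierstrass form, it can be changed without changing $\mathcal C$, the index or the consistency projector.

### A. Linear switched descriptor systems

We consider
$$E_{\sigma(t)}\dot x=A_{\sigma(t)}x,\qquad \sigma(t)\in\{1,\dots,N\},\tag{1}$$
where $\sigma$ switches finitely often in bounded time and (1) holds between switches. Mode $i$ has consistency space $\mathcal C_i$ of dimension $n_i\ge1$ and dynamics $F_i$. Put $\nu=n_1+\dots+n_N$.

The permitted switches are the edges of a finite directed graph on the modes, without loops. An edge $e:i\to j$ carries a subspace $\mathcal S_e\subseteq\mathcal C_i$ and a linear map $M_e:\mathcal S_e\to\mathcal C_j$. A switch along $e$ at time $t$ must satisfy
$$x(t^-)\in\mathcal S_e,\qquad x(t^+)=M_ex(t^-).\tag{2}$$
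This is the model of [5] with linear switching sets. It includes continuous states, projector jumps and impulse-free switching.

The system is *globally uniformly exponentially stable* (GUES) if there are $C,\alpha>0$ such that all solutions satisfy
$$\|x(t)\|\le C\exp(-\alpha(t-t_0))\|x(t_0)\|,\qquad t\ge t_0.\tag{3}$$
We call the graph together with the $\mathcal C_i,\mathcal S_e,M_e$ the *structure*. The parameter is $F=(F_1,\dots,F_N)$, and "almost every" refers to Lebesgue measure. We call $F$ stable if every $F_i$ is Hurwitz.

### B. A dimension count

For $e:i\to j$ put
$$m_e=\dim\mathcal S_e,\qquad c_e=n_i-m_e,\qquad r_e=\operatorname{rank}M_e.$$
Given a walk $e_1,\dots,e_L$ and an integer $d_0$, define its *counts* by
$$d_l=\min\{r_{e_l},\ d_{l-1}+1-c_{e_l}\}.\tag{4}$$
Informally, $d_l$ is the expected dimension of the set of states reachable after $l$ switches. Each count is nondecreasing in $d_0$.

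**Definition 1.** A walk starting at mode $i$ is *feasible* if all its counts are positive when $d_0=n_i$. In that case $d_1=r_{e_1}$. A *cycle* is a closed walk whose edges leave distinct modes. It is *persistent* if, for some $d_0\ge1$, all its counts are positive and $d_L\ge d_0$.

**Definition 2.** A cycle is *collinear* if, at each of its modes, the image of the incoming jump map and the outgoing switching subspace are the same line. Its *gain* is then the scalar by which $M_{e_L}\cdots M_{e_1}$ acts on $\mathcal S_{e_1}$.

Recursions like (4), and the deletion of loops used next, are familiar from automata with energy constraints [13].

**Lemma 1.** *Suppose $r_e=1$ for every edge of every persistent cycle. Then every feasible walk with more than $\nu$ edges contains a persistent cycle as a block of consecutive edges.*

*Proof:* We first show, by induction on $L$, that if a closed walk has positive counts and $d_L\ge d_0$, then all its counts equal $1$. For a cycle this follows from the hypothesis.

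Otherwise the same mode occurs at positions $a<b<L$. If $d_b\ge d_a$, induction gives $d_a=\dots=d_b=1$. So in every case $d_b\le d_a$, and deleting this block does not decrease the later counts. Induction applied to the shortened walk shows that $d_0,\dots,d_a$ and $d_{b+1},\dots,d_L$ equal $1$. Hence $d_b\ge d_a$, and the counts in the block equal $1$ as well.

In a feasible walk, the pair (mode entered, count) takes at most $\nu$ values. If there are more than $\nu$ edges, a pair repeats. The closed walk between the repetitions has all counts equal to $1$. It contains a cycle as a block, and this cycle is persistent. **Q.E.D.**

### C. Exponentials and valuations

**Theorem 1** (Ax [7, Theorem 3]). *Let $\Delta$ be a set of derivations of a field whose common constants are $\mathbb C$. Let $\gamma_1,\dots,\gamma_D$ be linearly independent over $\mathbb Q$ modulo $\mathbb C$. Suppose $z_\alpha\ne0$ and $\delta z_\alpha=z_\alpha\,\delta\gamma_\alpha$ for all $\alpha$ and all $\delta\in\Delta$. Then*
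$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\gamma,z)\ge D+\operatorname{rank}(\delta\gamma_\alpha)_{\delta,\alpha}.$$

A *valuation* maps the nonzero elements of a field to an ordered abelian group, with $v(xy)=v(x)+v(y)$ and $v(x+y)\ge\min\{v(x),v(y)\}$. We put $v(0)=\infty$. Every valuation extends to any larger field, possibly with a larger value group [14, §3.1].

Let $\mathcal M$ be the field of meromorphic germs in $\lambda=(\lambda_1,\dots,\lambda_\nu)$ at a point of $\mathbb C^\nu$, and let $K=\mathbb C(\lambda)\subset\mathcal M$. The next lemma is the key step. It assumes nothing about relations among the $t_l$.

**Lemma 2.** *Let $t_1,\dots,t_L$ be nonzero holomorphic germs. There is a valuation $v$ on $\mathcal M$, vanishing on $K\setminus\{0\}$, such that for each $l$ no three of the values*
$$v(\exp(\lambda_1t_l)),\ \dots,\ v(\exp(\lambda_\nu t_l))$$
*are equal.*

*Proof:* We may assume $\nu\ge3$ and $L\ge1$. Let $\Gamma$ be the additive group generated by the germs $\lambda_at_l$. Since $\Gamma/(\Gamma\cap\mathbb C)$ is torsion free, $\Gamma$ has a basis $\gamma=(\gamma_1,\dots,\gamma_{D'})^T$ whose entries after the first $D$ form a basis of $\Gamma\cap\mathbb C$. Put $z_\alpha=\exp\gamma_\alpha$. For a $\mathbb C$-linear derivation $\delta$, put
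$$\omega_\alpha(\delta)=\delta z_\alpha/z_\alpha-\delta\gamma_\alpha .$$
This vanishes if $\alpha>D$, and also if $\delta$ is a partial derivative $\partial_a=\partial/\partial\lambda_a$.

*Step 1: derivations.* Let $\tau$ be the transcendence degree of $\mathbb C(\gamma,z)$. The $\mathbb C$-linear derivations from this field into $\mathcal M$ form an $\mathcal M$-space of dimension $\tau$, and each extends to $\mathcal M$. Let $\mathcal N$ be the kernel of $(\omega_1,\dots,\omega_D)$ on this space. An element of $\mathcal N$ is determined by its values on $\gamma_1,\dots,\gamma_D$.

Apply Theorem 1 with $\Delta$ consisting of the $\partial_a$ and extensions of a basis of $\mathcal N$. It gives $\tau\ge D+\dim\mathcal N$, so $(\omega_1,\dots,\omega_D)$ is onto $\mathcal M^D$. Hence $\mathcal M$ has derivations $\delta_1,\dots,\delta_D$ with
$$\big(\omega_\alpha(\delta_\beta)\big)_{\alpha,\beta}=\begin{bmatrix}I_D\\0\end{bmatrix}.\tag{5}$$
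After subtracting $\sum_a(\delta_\beta\lambda_a)\partial_a$ from $\delta_\beta$, we may assume that they vanish on $K$.

*Step 2: eliminating the times.* Write $\lambda_at_l=N_{al}\gamma$ with integer row vectors $N_{al}$. For indeterminates $\rho=(\rho_1,\dots,\rho_\nu)$, let $R(\rho)$ be the matrix with rows
$$\rho_\nu N_{al}-\rho_aN_{\nu l},\qquad a<\nu,\quad l\le L.$$
Then $R(\lambda)\gamma=0$. Let $R_0(\rho)$ consist of a maximal set of rows independent over $\mathbb Q(\rho)$, say $h$ rows.

The first $D$ columns of $R_0(\lambda)$ have rank $h$. Otherwise a combination of its rows would give $\sum_{\alpha>D}P_\alpha(\lambda)\gamma_\alpha=0$ with $P_\alpha\in\mathbb Q[\lambda]$ not all zero. Comparing coefficients would contradict the rational independence of the constants $\gamma_\alpha$, $\alpha>D$.

Let $J=(\delta_\beta z_\alpha/z_\alpha)_{\alpha,\beta}$. Since $\delta_\beta$ is $K$-linear, $R_0(\lambda)\,\delta_\beta\gamma=0$. By (5), $R_0(\lambda)J$ therefore consists of the first $D$ columns of $R_0(\lambda)$, and has rank $h$. So some $h\times h$ minor of $R_0(\rho)J$ is a nonzero polynomial in $\rho$ over $\mathcal M$. Fix $\rho\in\mathbb Z^\nu$, with $\rho_\nu\neq0$, at which it does not vanish.

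*Step 3: the valuation.* Let $y_1,\dots,y_h$ be the exponentials of the entries of $R_0(\rho)\gamma$. The matrix $(\delta_\beta y_j/y_j)=R_0(\rho)J$ has rank $h$. By the Jacobian criterion, the $y_j$ are algebraically independent over $K$.

Give the $y_j$ rationally independent real weights, and let the value of a polynomial in $K[y]$ be the least weight of its monomials. This defines a valuation on $K(y)$ that is nonzero on every nontrivial Laurent monomial in $y$. Extend it to a valuation $v$ on $\mathcal M$.

Suppose three of the values in the statement agree for some $l$. There is a nonzero $u\in\mathbb Z^\nu$, supported on these three indices, with $\sum_a u_a=0$ and $u\cdot\rho=0$. The first equation gives $v(\exp((u\cdot\lambda)t_l))=0$. The second gives
$$\rho_\nu\sum_a u_aN_{al}=\sum_{a<\nu}u_a(\rho_\nu N_{al}-\rho_aN_{\nu l}).$$
This row is nonzero, because $(u\cdot\lambda)t_l\ne0$. It lies in the rational row space of $R_0(\rho)$, because $\operatorname{rank}R(\rho)\le h=\operatorname{rank}R_0(\rho)$. Thus a nonzero power of $\exp((u\cdot\lambda)t_l)$ is a nontrivial Laurent monomial in $y$. This is a contradiction. **Q.E.D.**

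## III. Main Results

We first justify the count (4), working in eigenvector coordinates. List the eigenvalues of all the modes as $\lambda\in\mathbb C^\nu$, and let $\Lambda_i$ be the diagonal matrix of those of mode $i$. Prescribe, within each mode, which eigenvalues are real and which form conjugate pairs. The resulting lists form a real space $\mathcal L$, which a complex linear change of coordinates takes to $\mathbb R^\nu$. There are finitely many such spaces.

For $e:i\to j$, the coordinates before and after a switch will be $U_e\xi$ and $V_e\xi$. Here $U_e$ is $n_i\times m_e$, and $V_e$ is $n_j\times m_e$ of rank $r_e$. We say that the pair is in *general position* if:

- **(G1)** any $r_e$ rows of $V_e$ are independent;
- **(G2)** any $m_e$ rows taken from $U_e$ and $V_e$, fewer than $r_e$ of them from $V_e$, are independent.

**Lemma 3.** *Suppose all pairs $U_e,V_e$ have entries in $\mathbb C[\lambda]$ and are in general position over $K$. For almost every $\lambda\in\mathcal L$ the following holds. If a walk $e_1,\dots,e_L$, with $e_l$ entering mode $i_l$, admits times $t_l>0$ and complex vectors $\xi_l$ with*
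$$U_{e_{l+1}}\xi_{l+1}=\exp(t_l\Lambda_{i_l})V_{e_l}\xi_l\quad(l<L),\qquad V_{e_l}\xi_l\ne0\quad(l\le L),\tag{6}$$
*then it is feasible.*

*Proof:* There are countably many walks. Fix one for which (6) is solvable on a non-null set of $\lambda$. We show that it is feasible.

The solutions $(\lambda,t,\xi)$ form a semianalytic set, which is a countable union of real analytic manifolds [15, §2]. By Sard's theorem, the projection of one of these manifolds to $\mathcal L$ is a submersion somewhere. So (6) has a real analytic solution $t(\lambda),\xi(\lambda)$ on an open subset of $\mathcal L$. It extends to holomorphic germs satisfying (6) in $\mathcal M$. Take $v$ from Lemma 2 for the germs $t_l$.

Call a coordinate of a nonzero vector over $\mathcal M$ *small* if its value exceeds the least value of a coordinate of that vector. Let $b_l$ be the number of small coordinates of $V_{e_l}\xi_l$. For $l\ge2$, let $a_l$ be the corresponding number for $U_{e_l}\xi_l$. We claim that
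$$b_l<r_{e_l},\qquad a_l+b_l<m_{e_l},\qquad b_{l-1}+a_l\ge n_{i_{l-1}}-2,\tag{7}$$
where the last two inequalities are for $l\ge2$.

If the first failed, (G1) would express every coordinate of $V_{e_l}\xi_l$ as a $K$-linear combination of small ones. Every coordinate would then be small, which is impossible.

If the second failed, (G2) would express every coordinate of both $U_{e_l}\xi_l$ and $V_{e_l}\xi_l$ as a $K$-linear combination of their small coordinates. This is impossible for a coordinate of least value in the two vectors together.

For the third, consider the indices $a$ that are small in neither $V_{e_{l-1}}\xi_{l-1}$ nor $U_{e_l}\xi_l$. By (6), they all have the same value $v(\exp(\lambda_at_{l-1}))$. By Lemma 2 there are at most two of them.

From (7) we obtain $b_1+1\le r_{e_1}$ and
$$b_l+1\le\min\{r_{e_l},\ (b_{l-1}+1)+1-c_{e_l}\}.$$
Induction now gives $d_l\ge b_l+1\ge1$. **Q.E.D.**

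The next lemma is used to construct unstable systems.

**Lemma 4.** *Let $x,y\in\mathbb R^n$ be independent. Suppose a polynomial $P$ satisfies $P(\exp F,Fy)=0$ for every Hurwitz $F$ with $(\exp F)x=y$. Then $P(\Phi,w)=0$ for every $w$ and every $\Phi$ with $\Phi x=y$.*

*Proof:* For $z_1\ne z_2$, let $T=T(z,W)$ be the matrix with last $n-2$ columns $W$ that satisfies $T\mathbf 1=x$ and $Tz=y$. It is invertible whenever $[x\ y\ W]$ is. Consider the rational function
$$P\big(T\operatorname{diag}(z)T^{-1},\ T\operatorname{diag}(\lambda)z\big)$$
of $(z,\lambda,W)$. Taking $F=T\operatorname{diag}(\lambda)T^{-1}$ shows that it vanishes when all $\lambda_a<0$ and $z_a=\exp\lambda_a$. The functions $\lambda_a$ and $\exp\lambda_a$ are algebraically independent, so it vanishes identically.

Over $\mathbb C$, its first argument can be any $\Phi$ with $\Phi x=y$ that has distinct nonzero eigenvalues and has $x$ as a cyclic vector. Its second argument is then arbitrary. These $\Phi$ form a nonempty Zariski open subset of $\{\Phi:\Phi x=y\}$. **Q.E.D.**

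**Theorem 2.** *Fix any structure for the system (1), (2).*

- *(a) If no cycle is persistent, then for almost every $F$ no solution switches more than $\nu$ times while remaining nonzero.*
- *(b) If every persistent cycle is collinear with gain of modulus at most one, then the system is GUES for almost every stable $F$.*
- *(c) If some cycle is persistent, then for a nonempty open set of stable $F$ a nowhere vanishing solution switches infinitely often. If the condition in (b) fails, this solution can be taken to grow exponentially.*

*Thus the condition in (b) is necessary and sufficient for almost every choice of stable modes to give a GUES system.*

*Proof of (a):* We show that, for any structure and almost every $F$, every nonvanishing solution follows a feasible walk. Lemma 1 then gives (a).

Fix $\mathcal L$ and write $F_i=T_i\Lambda_iT_i^{-1}$ with $T_i^{-1}=Q_iG_i$. Here $G_i$ is real and invertible, and $Q_i$ is the fixed complex matrix that diagonalises the real block form. If $Z_e$ is a basis matrix of $\mathcal S_e$, a nonvanishing solution satisfies (6) with
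$$U_e=T_i^{-1}Z_e,\qquad V_e=T_j^{-1}M_eZ_e.$$
Since $i\ne j$, complex choices of $G_i,G_j$ make the rows of $U_e$ generic and, independently, make the rows of $V_e$ generic in the row space of $M_eZ_e$. Thus (G1) and (G2) hold outside a proper algebraic set, and hence for almost all real $G=(G_i)$.

The set of $F$ admitting an infeasible walk is a countable union of compact sets, so it is measurable. By Lemma 3 and Fubini's theorem, its preimage under $(G,\lambda)\mapsto F$ is null. This map is a submersion where the eigenvalues are distinct, and the finitely many spaces $\mathcal L$ cover almost all $F$. The set is therefore null.

*Proof of (b):* Take a stable $F$ outside this null set. Choose $\kappa\ge1$ and $\alpha>0$ with $\|\exp(tF_i)\|\le\kappa\exp(-\alpha t)$ for $t\ge0$, and $\|M_e\|\le\kappa$. We prove (3) with $C=\kappa^{2\nu+1}$ by induction on the number of switches in $[t_0,t]$. It is clear if $x(t)=0$ or if there are at most $\nu$ switches.

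Otherwise Lemma 1 gives a block of switches forming a collinear cycle with gain of modulus at most one. Let $T$ be the time between its first and last switch. During each intermediate dwell time $\tau$ the state starts and ends on the same line. It is therefore multiplied by an eigenvalue of $\exp(\tau F_i)$, which has modulus at most $\exp(-\alpha\tau)$. So the whole block multiplies the state by a scalar $\beta$ with $0<|\beta|\le\exp(-\alpha T)$.

Delete the block and divide the later part of the solution by $\beta$. The result is a solution of duration $t-t_0-T$, with fewer switches, that ends at $x(t)/\beta$. Induction gives (3).

*Proof of (c):* Take a persistent cycle, chosen to violate (b) if there is such a cycle. Number its modes modulo $L$. Let $\mathcal S_l,M_l,c_l,d_l$ refer to the edge leaving mode $l$. Replacing $d_0$ by $d_L$, we have for every $l$
$$1\le d_l\le\operatorname{rank}M_l,\qquad d_l+c_l\le d_{l-1}+1.\tag{8}$$

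Call mode $l$ *thin* if $M_{l-1}\mathcal S_{l-1}$ and $\mathcal S_l$ are the same line. Choose $y_l\in\mathcal S_l$ so that each $x_l:=M_{l-1}y_{l-1}$ is nonzero, and is independent of $y_l$ unless mode $l$ is thin. A generic choice does this.

In a thin mode, (8) gives $c_l\le1$, so $n_l\le2$. There we take
$$F_l=-\epsilon\quad\text{or}\quad F_l=\begin{bmatrix}-\epsilon&2\pi\\-2\pi&-\epsilon\end{bmatrix},\qquad\epsilon>0,$$
and define $\beta_l$ by $(\exp F_l)x_l=\beta_ly_l$. In the other modes we prescribe any $\beta_l\ne0$ and will choose $F_l$ to satisfy the same equation. If the cycle violates (b), we can arrange $|\prod\beta_l|>1$: either some $\beta_l$ is free, or the product is $\exp(-L\epsilon)$ times the gain.

Consider the equations
$$\exp(t_lF_l)M_{l-1}\xi_{l-1}=b_l\xi_l,\qquad \xi_l\in\mathcal S_l.\tag{9}$$
At the solution $(\xi_l,t_l,b_l)=(y_l,1,\beta_l)$, their derivative maps $(\eta,\tau,\theta)$ to the vectors
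$$\Phi_lM_{l-1}\eta_{l-1}+\tau_lw_l-\beta_l\eta_l-\theta_ly_l\in\mathcal C_l,\tag{10}$$
where $\Phi_l=\exp F_l$ and $w_l=\beta_lF_ly_l$. We first make (10) onto while treating $\Phi_l,w_l$ in the non-thin modes as free, subject only to $\Phi_lx_l=\beta_ly_l$.

Choose decompositions
$$\mathcal C_l=\mathcal S_l\oplus\mathcal N_l,\qquad \mathcal S_l=\mathbb Ry_l\oplus\mathcal S_l'\oplus\mathcal S_l'',$$
with $\dim\mathcal S_l'=d_l-1$ and $\ker M_l\subseteq\mathcal S_l''$. The images under $M_l$ of the three summands of $\mathcal S_l$ are independent. For a non-thin mode, (8) lets us choose a linear map $\Psi_l$ on $\mathcal S'_{l-1}$ and a vector $w_l$ with
$$\Psi_l\mathcal S_{l-1}'+\mathbb Rw_l=\mathcal S_l'\oplus\mathcal N_l.$$
For $z>0$, let $\Phi_lM_{l-1}$ equal $z\Psi_l$ on $\mathcal S'_{l-1}$ and zero on $\mathcal S''_{l-1}$. Substitute $\eta_l=\eta_l'/z+\eta_l''$ with $\eta_l'\in\mathcal S_l'$ and $\eta_l''\in\mathcal S_l''$. As $z\to\infty$, the component (10) tends to
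$$\Psi_l\eta_{l-1}'+\tau_lw_l-\beta_l\eta_l''-\theta_ly_l,$$
which is onto $\mathcal C_l$. In a thin mode the component is $\tau_lw_l-\theta_ly_l$, which is onto by the choice of $F_l$. Different components of the limit use different variables. Hence (10) is onto for large $z$.

Some maximal minor of (10) is therefore a nonzero polynomial in the free $\Phi_l,w_l$. By Lemma 4, applied one mode at a time, it is nonzero for some Hurwitz $F_l$ with $(\exp F_l)x_l=\beta_ly_l$. Give the modes outside the cycle any stable dynamics. By the implicit function theorem, (9) has a nearby solution for every nearby $F$. Repeating the cycle gives a solution of (1), (2) that is multiplied by $\prod b_l$ in each round. **Q.E.D.**

**Comment 1.** Persistent cycles can be detected without listing cycles. Start from $D_i=n_i$ and repeatedly update all entries by
$$D_j\leftarrow\max\big(\{0\}\cup\{\min(r_e,D_i+1-c_e):\ e:i\to j,\ D_i\ge1\}\big).$$
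After $L$ rounds, $D_j$ is the largest final count of a feasible walk of length $L$ ending at $j$, or zero if there is none. The vector is nonincreasing, so it is constant after $\nu$ rounds. By Lemma 1 and Definition 1, its limit is zero exactly when no cycle is persistent.

### Switching between an index-zero and an index-$k$ system

Now take two modes in $\mathbb R^n$, with $x$ continuous and switching allowed wherever continuity permits. Put $B_i=A_i^{-1}E_i$. We call the system a *rank-one pair* if $B_1$ is nonsingular and
$$B_2=B_1-gh^T,\qquad (B_1,h^T)\text{ observable}.$$
Let the second mode have index $k$, where $1\le k<n$, and put $m=n-k$. Theorem 3 of [5] concerns $k=1$.

Write $\mathcal P_j$ for the real polynomials $f=\sum f_as^a$ of degree less than $j$.

**Lemma 5.** *A rank-one pair is linearly equivalent to the system*
$$\begin{aligned}\text{mode 1:}\quad&\dot f=sf-f_{n-1}\,p,&&f\in\mathcal P_n,\\ \text{mode 2:}\quad&\dot f=sf-f_{m-1}\,q,&&f\in\mathcal P_m,\end{aligned}\tag{11}$$
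*where $p$ and $q$ are the monic characteristic polynomials of the modes, of degrees $n$ and $m$. Every pair of monic Hurwitz polynomials of these degrees occurs.*

*Proof:* Let $p_i=\det(I-sB_i)$. The pair $(B_2,h^T)$ is also observable, so $B_2$ has a single Jordan block at zero. This block has size $k$, so $\deg p_2=m$.

By the Sherman–Morrison and rank-one determinant formulas, $h^T\operatorname{adj}(I-sB_i)$ does not depend on $i$. By observability, $x\mapsto f=h^T\operatorname{adj}(I-sB_i)x$ is an isomorphism onto $\mathcal P_n$. Applying this row to $(I-sB_i)x$ shows that, in the new coordinates,
$$B_if=(f-f(0)p_i)/s.\tag{12}$$
Thus $x=B_i\dot x$ is equivalent to $\dot f-sf\in\mathbb Rp_i$. Comparing coefficients from $s^n$ downwards gives (11). Conversely, (12) with $p_1=p/p(0)$ and $p_2=q/q(0)$ defines a rank-one pair. **Q.E.D.**

We identify a pair with the coefficient vector $(p,q)\in\mathbb R^{n+m}$. At any root $\lambda$ of the active polynomial, (11) gives $\frac{d}{dt}f(\lambda)=\lambda f(\lambda)$.

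**Lemma 6.** *The GUES rank-one pairs form an open set.*

*Proof:* Let $(p,q)$ be GUES, and choose $T$ so that $\|f(T)\|\le\|f(0)\|/4$ for all solutions. It suffices to prove this with $1/2$ in place of $1/4$ for nearby pairs. Suppose instead that pairs converging to $(p,q)$ have solutions with $\|f(0)\|=1$ and $\|f(T)\|>1/2$. Each of these satisfies, with its own $p$ and $q$,
$$\dot f=sf-f_{n-1}p-\beta q,\qquad|\beta|\le|f_{m-1}|,\tag{13}$$
where $\beta=0$ in mode 1.

Pass to a subsequence along which $f$ converges uniformly and $\beta$ converges weakly. The limit satisfies (13) almost everywhere, and it never vanishes, by Gronwall's inequality. On the open set $O=\{t:f(t)\notin\mathcal P_m\}$ we have $\beta=0$. Almost everywhere outside $O$ we have $\dot f_m=0$, and so $\beta=f_{m-1}$. If $O$ has finitely many components, the limit solves (11), contrary to the choice of $T$.

We exclude the remaining case by a Taylor expansion, as in non-Zeno results such as [16]. Suppose components $(t_1,t_2)$ of $O$ accumulate at $t_*$. On each of them $y=(f_m,\dots,f_{n-1})^T$ satisfies $\dot y=Hy+(f_{m-1},0,\dots,0)^T$ for a fixed matrix $H$, and $y(t_1)=y(t_2)=0$. Hence
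$$\int_{t_1}^{t_2}[\exp((t_2-t)H)]_{11}\,f_{m-1}(t)\,dt=0 .$$
So $f_{m-1}$ has a zero in every sufficiently short component.

On the other hand, $f(t_*)\in\mathcal P_m$ has degree $m-1-j$ for some $j\ge0$. Let $\psi(\tau)$ be the supremum of $|f_{m-1}|+|f_{n-1}|$ within distance $|\tau|$ of $t_*$. By (13),
$$f(t_*+\tau)=\big(\exp(\tau s)f(t_*)\bmod s^n\big)+O(|\tau|\psi(\tau)).$$
This gives first $\psi(\tau)=O(|\tau|^j)$, and then $f_{m-1}(t_*+\tau)=c\tau^j+O(|\tau|^{j+1})$ with $c\ne0$. Zeros of $f_{m-1}$ therefore cannot accumulate at $t_*$, a contradiction. **Q.E.D.**

**Theorem 3.** *Consider the rank-one pairs with continuous state, stable modes, and given $n$ and $k$. Let $m=n-k$.*

- *(a) If $m=1$, every pair is GUES.*
- *(b) If $m\ge2$ and $k\ge3$, the GUES pairs form an open set of full measure. For almost every pair, a nonzero solution switches at most $2\lfloor (n-4)/(k-2)\rfloor$ times.*
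- *(c) If $m\ge2$, some pair has an exponentially growing solution. If also $k\le2$, this holds on a nonempty open set of pairs.*

*Proof of (a):* Any two consecutive switches form a collinear cycle of gain one. The deletion argument of Theorem 2(b) therefore applies to every pair.

*Proof of (b):* Use as coordinates the values of $f$ at the roots of $p$ in mode 1, and at the roots of $q$ in mode 2. Both edges have $m_e=r_e=m$. The rows of $U_e$ and $V_e$ are $(1,\lambda_a,\dots,\lambda_a^{m-1})$, one for each of the $n+m$ roots. Any $m$ of them form a Vandermonde matrix, which is nonsingular over $K$. By Lemma 3, for almost every pair all nonzero solutions follow feasible walks.

A switch to mode 1 leaves a count of at most $m$ and raises the count by at most one. A subsequent switch back to mode 2 lowers it by $k-1$. After $j\ge1$ complete excursions from mode 2, the count is at most $m-1-j(k-2)$. Thus $j\le(m-2)/(k-2)$. There are at most $2j+2$ switches, which gives the stated bound. A bounded number of switches between stable modes implies GUES, and Lemma 6 gives openness.

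*Proof of (c):* Put $a(s)=s$ and $b(s)=(s+1)/2$. The equation
$$\exp(\lambda)\,a(\lambda)=b(\lambda)\tag{14}$$
has a real root in $(-2,-1)$. By Rouché's theorem it also has a root within $1/2$ of $-\log2+2\pi\mathrm i j$ for every large integer $j$. Choose $k+2$ distinct roots in the open left half plane, closed under conjugation.

Let $\mu=-\epsilon+\mathrm i/2$. At $\epsilon=0$ we have $b(\mu)/a(\mu)=1/2-\mathrm i$. So for small $\epsilon>0$, the time $t_2=-2\arg(b(\mu)/a(\mu))$ is positive and
$$\exp(t_2\mu)\,b(\mu)=\gamma\,a(\mu)\quad\text{with }\gamma>1.\tag{15}$$

Let $w$ be a monic polynomial with $m-2$ distinct negative roots, different from those already chosen. Let $p$ have the chosen roots of (14) and the roots of $w$. Let $q=(s-\mu)(s-\bar\mu)w$. Put $f=wa$, $\tilde f=wb$ and $t_1=1$. Evaluation at the roots shows that
$$\exp(t_1F_1)f=\tilde f,\qquad\exp(t_2F_2)\tilde f=\gamma f,\qquad f,\tilde f\in\mathcal P_m.\tag{16}$$
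Repeating these two steps gives an exponentially growing solution.

Now let $k\le2$. Regard (16) as $n+m$ real equations in $(f,\tilde f,t_1,t_2,\gamma)$, with $t_1$ frozen if $k=1$. There are $n+m+1$ unknowns. By the implicit function theorem, it suffices to show that the kernel of the derivative has dimension one.

Let $(u,\tilde u,\tau_1,\tau_2,\theta)$ be in the kernel. At a root $\zeta$ of $w$,
$$\tilde u(\zeta)=\exp(\zeta)u(\zeta),\qquad \exp(t_2\zeta)\tilde u(\zeta)=\gamma u(\zeta).$$
Since $\zeta<0$ and $\gamma>1$, both values vanish. Hence $u=w\hat a$ and $\tilde u=w\hat b$ with $\hat a,\hat b\in\mathcal P_2$.

The first equation of (16), linearised, shows that
$$b\hat a-a\hat b+\tau_1\,s\,ab$$
vanishes at the $k+2$ chosen roots of (14). Its degree is at most $k+1$, so it is zero. Its cubic coefficient gives $\tau_1=0$. Then $(\hat a,\hat b)$ is a multiple of $(a,b)$, since $a$ and $b$ are coprime. The second equation, linearised and evaluated at $\mu$, now gives $\theta=\gamma\mu\tau_2$. As $\mu$ is not real, $\tau_2=\theta=0$. **Q.E.D.**

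**Comment 2.** Suppose modes of indices $1$ and $k+1$ have full rank decompositions $E_i=X_iY_i^T$ of equal rank, and that $Y_\sigma^Tx$ is continuous. The order reduction of [6], stated as Theorem 4 in [5], shows that the system is GUES exactly when the reduced system $B_\sigma\dot z=z$ is, where $B_i=Y_i^TA_i^{-1}X_i$ and $z$ is continuous. The reduced modes have indices $0$ and $k$. Theorem 3 applies whenever they form a rank-one pair.

**Comment 3.** One may instead allow jumps by the consistency projector $\Pi_2$ at those states where no impulse results, that is, where $E_2(I-\Pi_2)x=0$. By (12), $\Pi_2f=f\bmod q$ and $\ker E_2=\mathbb Rq$. The switching subspace is therefore $\mathcal P_{m+1}$, of codimension $k-1$. The rows of $U_e,V_e$ are again Vandermonde rows, and each round lowers the count by at least $k-3$. Under this convention, almost every rank-one pair of stable modes is GUES when $k\ge4$.

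## IV. Numerical Examples

**Example 1 (two general modes with continuous state).** Let $m=\dim(\mathcal C_1\cap\mathcal C_2)\ge2$. Both edges have rank $m$, and their codimensions are $n_1-m$ and $n_2-m$. The cycle is not collinear, and it is persistent exactly when these codimensions sum to at most two. By Theorem 2, almost all stable modes give a GUES system if and only if
$$\dim(\mathcal C_1+\mathcal C_2)-\dim(\mathcal C_1\cap\mathcal C_2)\ge3.$$

**Example 2 (the ranks of the jumps matter).** Take three modes of dimension four, joined in a single cycle with codimensions $(0,0,3)$ and ranks $(2,r,1)$. Starting from $d_0=1$, the counts are $2,3,1$ if $r=3$, and $2,2,0$ if $r=2$. For $r=3$ an open set of stable modes gives instability, however small the jump maps are. For $r=2$ almost all stable modes give a GUES system, however large the jump maps are.

**Example 3 (an exceptional pair of index three).** Let $n=5$ and $k=3$. Let the roots of $p$ be the solutions of (14) near $-1.637$ and $-0.698\pm6.120\,\mathrm i$. Let the roots of $q$ be $-0.02\pm0.5\,\mathrm i$. With dwell times $1$ and $t_2\approx2.278$, the state $f=s$ is multiplied by $\gamma\approx1.05$ in each round. By Theorem 3(b), almost every small perturbation of $(p,q)$ is GUES, and its nonzero solutions switch at most twice.

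## V. Conclusions

For linear switching sets and linear jumps, we have characterised the structures for which stability of the modes almost always implies stability of the switched system. For observable rank-one pairs with continuous state and $m\ge2$, this happens exactly when the indices differ by at least three. This answers the generic form of the question about larger differences of index raised in [5].

The results do not certify an individual system, and Example 3 shows that "almost every" cannot be removed. Describing the exceptional pairs effectively remains open.
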